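# Self-Normalizing Swarms: Policy Gradient Consistency for Nonlinear PDE Control With and Without Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reusing one feedback policy across swarms of different sizes is justified when its cost and gradient have limits as the number $M$ of agents grows. Zanotta et al. (2026) gave a convergence theorem for linear dissipative partial differential equations (PDEs), prescribed agent paths, and weak feedback divided by $M$. Their algorithm does not divide by $M$, and they left that case as a conjecture. We prove gradient consistency in both scalings. With normalization, we allow nonlinear PDEs and agents moved by the policy, remove the smallness condition, and obtain the optimal rate $M^{-1/2}$ for random placements. Without normalization, the feedback gain diverges. Under a negative-feedback hypothesis, we identify the limiting objective and show that its derivatives of every order are attained with error $O(M^{-1}+\delta_M)$, where $\delta_M$ is the quadrature error of the initial positions. We also prove convergence for monotone policies when every agent carries its own sensor. Finally, we show that the self-normalization conjecture is false as stated, and we prove a corrected form that holds after a short initial layer.

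## 1. Introduction

Swarms of small actuators offer a way to control heat flow, reacting media and turbulence. The number of working actuators can change between training and deployment, so one wants a policy whose performance is insensitive to it.

Zanotta et al. (2026) proposed CINOC, in which all agents share one neural operator trained through a differentiable PDE solver. Their main theorem (Theorem 5.1 and Appendix B there) states that the $M$-agent policy gradient converges to a mean-field gradient. It assumes a linear dissipative PDE, a smallness condition $L_{\mathcal G}L_bC_T<1$ on the feedback, prescribed agent paths, and forcing averaged over the agents. It gives no rate.

Averaging is the most serious restriction, because the algorithm *sums* the agents' inputs. For a fixed policy the loop gain is then proportional to $M$, and the usual mean-field estimates degenerate. We treat this case as a joint mean-field and high-gain limit.

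**Contributions:**

**(1) Gradient consistency for nonlinear PDEs.** For averaged forcing we remove the first three restrictions and give sharp rates. The result covers the Fisher–KPP, Kuramoto–Sivashinsky (KS) and 2D Navier–Stokes equations.

**(2) Gradient consistency without normalization.** For summed forcing and policies with negative feedback, including DeepONets, we find the limiting objective and prove convergence of all derivatives at a sharp rate.

**(3) Fully decentralized sensing.** For monotone policies we prove convergence when the number of sensors grows with $M$, for arbitrary initial data and horizon.

**(4) The self-normalization conjecture.** We give a counterexample, and we prove that intensities are $O(1/M)$ after a time $O(\log M/M)$ in the setting of (2).

## 2. Related Work

**Mean-Field Control:** Comparing particles with their limit along characteristics goes back to Dobrushin (1979), and our proof for averaged forcing follows this method. Fornasier and Solombrino (2014) proved convergence of optimal controls for particle systems. Burger et al. (2021) linked particle and mean-field adjoints and obtained a rate for the controls. Sinigaglia et al. (2022) studied control of a field by a swarm density. The interaction strength stays bounded in these works.

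**High-Gain Feedback:** The fast–slow structure of high-gain loops is classical in finite dimensions (Young et al., 1977; Marino, 1985). Hummel and Kuehn (2020) construct slow manifolds for evolution equations. We borrow the composite expansion and the decoupling change of variables from singular perturbation theory (Kokotović et al., 1986; Vasil'eva et al., 1995). Our counterexample to the conjecture uses the initial layer known from cheap control (O'Malley and Jameson, 1975).

**Nudging:** Azouani and Titi (2014) stabilize parabolic equations from finitely many observations, and our decentralized argument begins with an energy estimate of their type. Carlson et al. (2024) prove convergence of Navier–Stokes states under linear spectral feedback of diverging gain, starting from matched observed modes. Newey and Whitehead (2026) derive large-gain asymptotics for sensitivities to model parameters in finite dimensions.

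We know of no earlier convergence theorem for policy gradients when the population and the gain diverge together. Here the parameters enter the singular term itself, and the initial layer contributes to the gradient at leading order.

## 3. Problem Formulation

The field $z(t)$ lies in a Hilbert space $H$ and starts from $z_0$. Agent $i$ has position $\xi_i(t)\in\mathbb R^d$ and acts through a kernel $b(\xi_i)\in H$. For parameters $\theta\in\mathbb R^n$, the closed loop is

$$
z'=\mathcal Az+\mathcal N(z)+\mathcal B_M,\qquad \mathcal B_M=\frac{\kappa}{M}\sum_{i=1}^M b(\xi_i)u_i,\qquad u_i=\mathcal G_\theta(z,\xi_i),\qquad \xi_i'=\mathcal V_\theta(z,\xi_i), \tag{1}
$$

and the cost is

$$
\mathcal J_M(\theta)=\int_0^T\frac1M\sum_{i=1}^M\big[\ell_\theta(z,\xi_i)+\lambda\kappa u_i^2\big]\,dt,\qquad\lambda\ge0. \tag{2}
$$

The choice $\kappa=1$ is the *normalized* model analyzed by Zanotta et al. The choice $\kappa=M$ is the *unnormalized* model that they implement. For $\kappa=M$ and $\ell=\|z-z_{\rm ref}\|^2$, the integrand is their tracking loss $\|z-z_{\rm ref}\|^2+\lambda\sum_i u_i^2$.

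The initial positions lie in a compact set $Y$. Their empirical measure $\mu_M$ approximates a probability measure $\mu$, with a quadrature error $\delta_M$ defined in Appendix A.2. For independent samples, $\delta_M$ is of order $M^{-1/2}$ in every dimension.

Throughout, $\nabla_\theta\mathcal J_M$ is the derivative of the closed-loop cost. The adjoint equation in Zanotta et al. has no term in $D_z\mathcal G_\theta$, so their expression generally differs from this derivative. We assume that the policy is $C^1$ in the state, where they assume Lipschitz continuity. Section 6.3 shows that Lipschitz continuity is not enough for the true gradient.

## 4. Methodology

**Labelled Agents.** We label each agent by its starting point $y$. For a probability measure $\nu$ on $Y$, consider

$$
z'=\mathcal Az+\mathcal N(z)+\kappa\int b(\xi)\mathcal G_\theta(z,\xi)\,\nu(dy),\qquad \partial_t\xi=\mathcal V_\theta(z,\xi),\qquad \xi(0,y)=y, \tag{3}
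$$

with the average in (2) replaced by integration against $\nu$. The choice $\nu=\mu_M$ gives (1). When $\kappa=1$ we also let $\nu$ depend on time. With $\mathcal V=0$, this describes agents on prescribed paths.

**Factorized Policies.** For $\kappa=M$, we first consider policies

$$
\mathcal G_\theta(z,\xi)=g_\theta(\mathcal Oz,\xi)\cdot h_\theta(\mathcal Oz), \tag{4}
$$

where $o=\mathcal Oz\in\mathbb R^m$ lists sensor readings and $g,h$ take values in $\mathbb R^p$. Two families have this form.

- A smooth DeepONet $\chi(\mathrm{Br}(o)\cdot\mathrm{Tr}(\xi))$ (Lu et al., 2021) with $\chi(0)=0$ has $h=\mathrm{Br}$ and $g=\mathrm{Tr}\int_0^1\chi'(t\,\mathrm{Br}\cdot\mathrm{Tr})\,dt$.
- Any smooth function of $(o,\xi)$ that vanishes at $o=\mathcal Oz_{\rm ref}$ has $h=o-\mathcal Oz_{\rm ref}$, by Taylor's formula. This allows smoothly windowed local patches of a fixed sensor mesh.

Define

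$$
\Lambda=\int b(\xi)\,g_\theta(o,\xi)^\top\mu(dy),\qquad K=Dh_\theta(o)\,\mathcal O\Lambda,\qquad f=Dh_\theta(o)\,\mathcal O\big(\mathcal Az+\mathcal N(z)\big). \tag{5}
$$

For $\nu=\mu$, the latent vector $a=h_\theta(o)$ obeys $a'=f+\kappa Ka$.

**Initial Layer.** On the time scale $\tau=Mt$, only the feedback survives. The layer equation and the effort spent in the layer are

$$
\partial_\tau\hat z=\int b(y)\mathcal G_\theta(\hat z,y)\,\mu(dy),\quad \hat z(0)=z_0,\qquad \mathcal E(\theta)=\int_0^\infty\!\!\int\mathcal G_\theta(\hat z,y)^2\,\mu(dy)\,d\tau. \tag{6}
$$

**Reduced Dynamics.** Suppose $\hat z(\tau)\to z_*$. After the layer, the swarm supplies the forcing that holds $a$ at zero:

$$
\bar z'=\mathcal A\bar z+\mathcal N(\bar z)-\Lambda K^{-1}f,\qquad \partial_t\bar\xi=\mathcal V_\theta(\bar z,\bar\xi),\qquad \bar z(0)=z_*,\quad\bar\xi(0,y)=y. \tag{7}
$$

**Limiting Objective.** The unnormalized limit is

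$$
\mathcal J_\infty^{\rm un}(\theta)=\int_0^T\!\!\int\ell_\theta(\bar z,\bar\xi)\,\mu(dy)\,dt+\lambda\,\mathcal E(\theta). \tag{8}
$$

We say that $\theta$ gives *negative feedback* if $\hat z$ converges in $H$ and (7) has a solution on $[0,T]$ along which $K$ is Hurwitz, meaning that all its eigenvalues have negative real part. This condition does not involve $M$.

## 5. Theoretical Analysis

We ask two questions: do the gradients converge, and how do individual intensities scale? Appendix A fixes the analytic setting. Appendix B gives formal statements and complete proofs.

### 5.1. Mean-Field Gradient Consistency

**Theorem 5.1 (Normalized Forcing (Informal)).** *Let $\kappa=1$. If the mean-field solution exists on $[0,T]$, then $\nabla_\theta\mathcal J_M$ converges to the mean-field gradient, with no smallness condition. For smooth data, derivatives of every order converge with error $O(\delta_M)$. (Theorem B.1.)*

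**Theorem 5.2 (Unnormalized Forcing (Informal)).** *Let $\kappa=M$, and let the policy have the form (4). On compact sets of parameters that give negative feedback,*

$$
\big|\nabla_\theta^k\mathcal J_M-\nabla_\theta^k\mathcal J^{\rm un}_\infty\big|\le C_k\big(M^{-1}+\delta_M\big)\qquad\text{for every }k\ge0.
$$

*(Theorem B.2.)*

*Proof sketch.* **Composite Approximation:** We compare the swarm with the sum of the reduced solution and the decaying part of the layer.

**Decoupling:** A change of variables cancels the term of size $M$ in the error equation. The remaining large coefficients have time integrals bounded independently of $M$.

**Gradient Identification:** Adjoining the sensitivity equations gives a system of the same type, with a block triangular Hurwitz matrix. The estimate for costs therefore applies to their derivatives. ∎

**Theorem 5.3 (One Sensor per Agent (Informal)).** *Let $\kappa=M$, and let each static agent apply a strictly monotone restoring feedback to the error averaged over its own kernel. For linear parabolic, 1D KS and 2D Navier–Stokes dynamics, $\mathcal J_M\to\lambda\mathcal E$ with all derivatives. (Theorem B.3.)*

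**Significance:** Theorem 5.2 gives a zero-shot guarantee for summed forcing. Put $\eta_M=M^{-1}+\delta_M$. If $\theta_M$ minimizes $\mathcal J_M$ over such a compact set $\Theta$, then for another large swarm size $M'$,

$$
\mathcal J_{M'}(\theta_M)-\min_\Theta\mathcal J_{M'}\le 2\sup_\Theta|\mathcal J_M-\mathcal J_{M'}|\le C(\eta_M+\eta_{M'}).
$$

### 5.2. Self-Normalization

Zanotta et al. (2026, Appendix B.2) conjecture that optimal policies with $\kappa=M$ and $\lambda>0$ satisfy:

1. $u_i(t)=O(1/M)$;
2. $\mathcal B_M$ is bounded in $L^2(0,T;H)$;
3. $\sum_iu_i(t)^2=O(1/M)$.

In the setting of Theorem 5.2, Theorem B.2 gives

$$
|u_i(t)|\le C\big(M^{-1}+e^{-cMt}\big),\qquad \frac1M\|\mathcal B_M\|^2_{L^2(0,T;H)}=\int_0^\infty\|\partial_\tau\hat z\|^2d\tau+O(\eta_M). \tag{9}
$$

Claims 1 and 3 thus hold for $t\ge\log M/(cM)$. This is an effect of feedback, and it needs neither optimality nor $\lambda>0$. Claim 2 fails for these policies whenever $\hat z$ is not constant. Section 6.4 shows that it also fails for optimal policies.

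## 6. Examples and Discussion

### 6.1. Nonlinear Dynamics

Hypothesis (H1) of Appendix A holds in the following spaces. The last three equations are periodic.

| PDE | $H$ | $H_-$ | $\gamma$ |
|---|---|---|---|
| Linear dissipative | $L^2$ | $L^2$ | $0$ |
| Heat or Fisher–KPP, Dirichlet box, $d\le3$ | $L^2$ | dual of $\operatorname{dom}(-\Delta)^{7/8}$ | $7/8$ |
| KS 1D | $L^2$ | $H^{-2}$ | $1/2$ |
| KS 2D | $H^1$ | $H^{-2}$ | $3/4$ |
| Navier–Stokes 2D, vorticity form | $L^2$ | $H^{-3/2}$ | $3/4$ |

Each nonlinearity is a continuous polynomial from $H$ to $H_-$. Indeed, $z^2$ (or $|\nabla z|^2$ for KS 2D) lies in $L^1$, and velocity times vorticity lies in $L^{4/3}\subset H^{-1/2}$. In the last four rows, Gaussian kernels meet hypothesis (H4). So do sensors that average against smooth functions, compactly supported in the Dirichlet case.

### 6.2. Negative Feedback for Chaotic and Turbulent Flows

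**Setup.** Take 1D KS or 2D Navier–Stokes, static agents, uniform $\mu$, and a periodized Gaussian kernel. Let $\psi_1,\dots,\psi_p$ be real Fourier modes, orthonormal in $L^2(\mu)$, with projection $P_p$. Then $\langle b(y),\psi_j\rangle=k_j\psi_j(y)$ with $k_j>0$. Put $o_j=\langle z,\psi_j\rangle$ and use the DeepONet $\mathcal G=-\tanh\big(\sum_jo_j\psi_j(y)\big)$.

**Result.** In the layer,

$$
\partial_\tau\sum_j o_j^2/k_j=-2\int (P_p\hat z)\tanh(P_p\hat z)\,d\mu .
$$

So $o$ stays bounded, the right side is at most $-c|o|^2$, and $\hat z$ converges exponentially. At $o=0$ we have $K=-\operatorname{diag}(k_j)$, and (7) becomes

$$
\bar z'=(I-P_p)\big(\mathcal A\bar z+\mathcal N(\bar z)\big),\qquad P_p\bar z=0.
$$

Since $\langle\mathcal N(z),z\rangle=0$, the energy estimate excludes blow-up. Negative feedback therefore holds for every $z_0$ and $T$. By Theorem B.2, it persists for nearby parameters in any smooth family (4) containing this policy with $h=o$.

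### 6.3. Sharpness

**Setup.** Take the Dirichlet heat equation on $(0,\pi)$ with static agents and the tracking loss. Let $\psi=\sqrt{2/\pi}\,\sin x$, $o=\langle z,\psi\rangle$, and $b(y)=w(y)\psi$ with $w>0$ smooth. Put $w_M=\int w\,d\mu_M$.

**Rates.** For $z_0=\psi$, $z_{\rm ref}=0$ and $\mathcal G_\theta=-\theta o$,

$$
\mathcal J_M(\theta)=(1+\lambda\kappa\theta^2)\int_0^Te^{-2(1+\kappa\theta w_M)t}\,dt .
$$

If $\kappa=1$, then $\mathcal J_M'(0)=-2w_M\int_0^Tte^{-2t}dt$. If $\kappa=M$ and $\theta>0$, then

$$
\mathcal J_M'(\theta)=\frac{\lambda}{2w_M}-\frac1{2M\theta^2w_M}+O(M^{-2}).
$$

Take $\lambda>0$, nonconstant $w$ and independent uniform positions. The central limit theorem shows that the rate $M^{-1/2}$ is optimal in both scalings. With $w\equiv1$, the unnormalized error has exact order $M^{-1}$ for every placement. For $\theta<0$ the unnormalized gradient diverges exponentially, so the feedback hypothesis cannot be dropped.

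**Regularity.** Let $w\equiv1$, $\kappa=1$, $\lambda=0$, $z_0=0$, $z_{\rm ref}=\psi$, and

$$
\mathcal G_\theta=\theta+y-\pi/2+\varepsilon\min(|o|,1).
$$

Place the agents at $\pi(i-\frac12)/M+(-1)^MM^{-2}$. For small $\varepsilon>0$, all hypotheses of Zanotta et al. hold. For small $\theta$ and large $M$,

$$
o'=-o+\varepsilon|o|+\theta+(-1)^MM^{-2}.
$$

The derivatives $\mathcal J_M'(0)$ exist, but along even and odd $M$ they tend to the two different values

$$
-2\int_0^T\frac{1-e^{-(1\mp\varepsilon)t}}{1\mp\varepsilon}\,dt .
$$

### 6.4. A Counterexample to the Conjecture

**Setup.** Keep the heat equation, with $w\equiv1$, $\kappa=M$, $\lambda>0$, $z_0=\psi$ and $z_{\rm ref}=0$. Use the policies $-\theta\tanh o$ with $\theta\in[0,1]$, or any larger class.

**Result.** For these policies $0<o\le e^{-M\theta t/2}$. Taking $\theta=M^{-1/2}$ shows that an optimal policy has $\mathcal J_M\le(1+\lambda)M^{-1/2}$.

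For an optimal policy put $U=\sum_iu_i$, so that $o'=-o+U$. Choose $t_1$ with $o(t_1)^2\le\mathcal J_M/T$. Integrating $(o^2)'$ over $[0,t_1]$ gives

$$
1-\mathcal J_M/T\le2\mathcal J_M+2\mathcal J_M^{1/2}\|U\|_{L^2(0,T)}.
$$

Hence $\|\mathcal B_M\|_{L^2(0,T;H)}=\|U\|_{L^2}\ge cM^{1/4}$ for large $M$, which refutes Claim 2. By Cauchy–Schwarz, $\int_0^T\sum_iu_i^2\,dt\ge c^2M^{-1/2}$. So Claims 1 and 3 cannot hold uniformly in time either.

## 7. Conclusion

Policy gradients of large swarms converge for nonlinear parabolic PDEs under both averaged and summed forcing. With summed forcing, the limit consists of a constrained evolution and the cost of an initial layer. After that layer, feedback reduces each agent's intensity to $O(1/M)$ for the policies of Theorem 5.2.

The results have limitations. They concern continuous time and finite horizons, and an explicit solver needs its time step to shrink with $M$. They do not cover nonsmooth activations, pairwise collision costs, or control through advection. Theorem 5.3 has no rate. We do not determine when Claims 1 and 3 hold at fixed positive times for policies optimized over an unrestricted class.

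## A. Mathematical Preliminaries

### A.1. Functional Spaces and Mild Solutions

Theorems B.1 and B.2 use the following setting.

**(H1) Dynamics:** $H\subset H_-$ are separable Hilbert spaces with continuous embedding, and $z_0\in H$. The operator $\mathcal A$ generates a $C_0$-semigroup $S$ on $H_-$ that restricts to a $C_0$-semigroup on $H$. For some $\gamma\in[0,1)$, $\|S(t)\|_{H_-\to H}\le Ct^{-\gamma}$ on $(0,T]$. The map $\mathcal N:H\to H_-$ is $C^1$.

Let $H_+$ be the domain of $\mathcal A$ in $H_-$, with the graph norm. It embeds in $H$, because $w=S(T)w-\int_0^TS(t)\mathcal Aw\,dt$.

When we append variables from a Banach space $\mathbb S$, we write $E=H\times\mathbb S$ and $E_\pm=H_\pm\times\mathbb S$, and let $\mathcal A$ act as zero on $\mathbb S$. Solutions are continuous $E$-valued functions satisfying Duhamel's formula. We use two standard facts (see Henry, 1981, Chapters 3 and 7).

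- **Well-posedness.** For a $C^k$ nonlinearity $E\to E_-$ with $k\ge1$, solutions exist locally, are unique, and continue while the nonlinearity stays bounded along them. Existence on $[0,T]$ is an open condition on the initial datum. The solution is $C^k$ in the datum, and its derivative solves the linearized equation. The proofs use the contraction principle and the implicit function theorem, and they allow the measurable time dependence in (10) below.
- **Singular Grönwall inequality.** If $\phi\ge0$ is bounded and $\phi(t)\le A+C\int_0^t(t-\sigma)^{-\gamma}\phi(\sigma)\,d\sigma$ on $[0,T']\subset[0,T]$, then $\phi\le C'A$. Here $C'$ depends only on $C,\gamma,T$.

We call a map *tame* if it is $C^\infty$ and it and all its derivatives are bounded on bounded sets. If $\phi(x,\xi)$ is $C^1$, the substitution $(x,\zeta)\mapsto\phi(x,\mathrm{id}+\zeta)$ is $C^1$ between spaces of continuous functions on $Y$. If $\phi$ is tame, the substitution is tame between spaces of $C^r$ functions. Both statements follow from the chain rule and Taylor's formula.

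### A.2. Measure Convergence

Write $\nu[\phi]=\int\phi\,d\nu$. If $\mu_M\to\mu$ weakly, then $\mu_M[\phi]\to\mu[\phi]$ in norm for every continuous Hilbert-valued $\phi$, by a partition of unity. These operators have norm at most one, so the convergence is uniform over compact sets of $\phi$.

For rates, let $Y$ be a closed cube, or a torus if the data are periodic. Fix an integer $r>d/2$ and set

$$
\delta(\nu,\mu)=\sup\big\{\|(\nu-\mu)[\phi]\|:\ \|\phi\|_{C^r(Y;\ell^2)}\le1\big\},\qquad\delta_M=\delta(\mu_M,\mu).
$$

On a cube, extend $\phi$ to a $C^r$ function on a larger torus. Fourier expansion and Cauchy–Schwarz give

$$
\delta_M^2\le C\sum_{k\in\mathbb Z^d}(1+|k|)^{-2r}\,|\widehat{\mu_M}(k)-\widehat\mu(k)|^2.
$$

Thus weak convergence implies $\delta_M\to0$. Independent samples satisfy $\mathbb E\,\delta_M^2\le C/M$. Uniform lattices on the torus, with uniform $\mu$, satisfy $\delta_M\le CM^{-r/d}$.

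## B. Full Theoretical Proofs

### B.1. Normalized Forcing

Let $\kappa=1$. Write $\mathcal J_M$ and $\mathcal J_\infty$ for the costs of (3) with $\nu=\mu_M(t)$ and $\nu=\mu(t)$.

**Theorem B.1 (Consistency for Nonlinear Dynamics).** *Assume (H1) and:*

**(H2) Regularity:** *The maps $b,\mathcal G,\mathcal V,\ell$ are $C^1$ in $(z,\xi,\theta)$. If $\mathcal V=0$, it suffices that $b,\mathcal G,\ell$ and their first derivatives in $(z,\theta)$ are jointly continuous for $\xi\in Y$.*

**(H3) Measure Convergence:** *$\mu_M(t)$ and $\mu(t)$ are measurable families of probability measures on $Y$, and $\mu_M(t)\to\mu(t)$ weakly for a.e. $t$.*

*Let $\Theta$ be a compact set of parameters for which (3) with $\nu=\mu(t)$ has a solution on $[0,T]$. Then:*

*(a) For large $M$ the swarm solution exists on $[0,T]$, and $(\mathcal J_M,\nabla_\theta\mathcal J_M)\to(\mathcal J_\infty,\nabla_\theta\mathcal J_\infty)$ uniformly on $\Theta$.*

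*(b) If $\mathcal N,b,\mathcal G,\mathcal V,\ell$ are tame, then for each $k\ge0$ and large $M$,*

$$
\sup_\Theta|\nabla_\theta^k(\mathcal J_M-\mathcal J_\infty)|\le C_k\int_0^T\delta(\mu_M(t),\mu(t))\,dt.
$$

For a linear PDE, a bounded policy and prescribed paths, as in Zanotta et al., the existence assumption is automatic.

*Proof.* Put $\zeta=\xi-\mathrm{id}\in C(Y;\mathbb R^d)$, omitting it if $\mathcal V=0$. Let $j(t)$ be the cost accumulated up to time $t$. Then $x=(z,\zeta,\theta,j)$ solves

$$
x'=\mathcal Ax+F(x)+\nu(t)[\varphi(x)]. \tag{10}
$$

Here $F=(\mathcal N,\mathcal V,0,0)$, and $\varphi(x)(y)=(b\mathcal G,0,0,\ell+\lambda\mathcal G^2)$ is evaluated at $\xi=y+\zeta(y)$. The maps $F:E\to E_-$ and $\varphi:E\to C(Y;H\times\mathbb R)$ are $C^1$. Let $x_M$ and $\bar x$ be the swarm and limit solutions, and set

$$
\Delta_M[\phi]=\int_0^T\big\|(\mu_M(t)-\mu(t))[\phi(t)]\big\|\,dt.
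$$

**Step 1: State Convergence.** The limit orbits for $\theta\in\Theta$ form a compact set. Hence $F,\varphi$ and their first derivatives are bounded on some $\rho$-neighborhood of it. While $\|x_M-\bar x\|\le\rho$, Duhamel's formula gives

$$
\|x_M-\bar x\|(t)\le C\Delta_M[\varphi(\bar x)]+C\int_0^t(t-\sigma)^{-\gamma}\|x_M-\bar x\|\,d\sigma .
$$

So $\|x_M-\bar x\|\le C\Delta_M[\varphi(\bar x)]$. This tends to zero uniformly on $\Theta$, by Appendix A.2 and dominated convergence. For large $M$ the distance never reaches $\rho$, so the solution and the estimate extend to $[0,T]$.

**Step 2: Sensitivity Convergence.** A parameter derivative $w=\partial_{\theta_l}x$ solves

$$
w'=\mathcal Aw+DF(x)w+\nu(t)[D\varphi(x)w].
$$

Subtracting the two equations and applying the singular Grönwall inequality gives

$$
\sup_t\|w_M-\bar w\|\le C\sup_t\big\|D(F,\varphi)(x_M)-D(F,\varphi)(\bar x)\big\|+C\Delta_M[D\varphi(\bar x)\bar w].
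$$

The first term tends to zero by Step 1 and compactness of the limit orbits. The second does too, because $D\varphi(\bar x)\bar w$ ranges over a compact set. Both limits are uniform on $\Theta$. The $j$-components at time $T$ give (a).

**Step 3: Rates.** For tame data take $\zeta\in C^r(Y;\mathbb R^d)$. Then $\varphi(\bar x)$ is bounded in $C^r$, so Step 1 gives (b) for $k=0$. The pair $(x,w)$ solves a tame system of the form (10), and its limit solution exists on $[0,T]$ because the added equation is linear. Induction on $k$ proves (b). ∎

### B.2. Unnormalized Forcing

**Theorem B.2 (Consistency and Self-Normalization).** *Let $\kappa=M$. Assume (H1) and:*

**(H4) Policy Structure:** *The policy has the form (4), with $g,h$ smooth in all variables. The map $\mathcal O:H_-\to\mathbb R^m$ is bounded and linear, and $\mathcal O\mathcal A$ extends to a bounded map on $H$. The maps $b:\mathbb R^d\to H_+$, $\mathcal N$, $\mathcal V$ and $\ell$ are tame.*

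*Then the parameters giving negative feedback form an open set, on which $\mathcal J_\infty^{\rm un}$ is smooth. For each compact subset $\Theta$ and each $k\ge0$, there are $C,c,\eta_0>0$ with the following property. If $\eta_M=M^{-1}+\delta_M\le\eta_0$ and $\theta\in\Theta$, then (1) has a solution on $[0,T]$, both estimates in (9) hold, and*

$$
|\nabla_\theta^k\mathcal J_M(\theta)-\nabla_\theta^k\mathcal J_\infty^{\rm un}(\theta)|\le C\eta_M .
$$

*Proof.* We treat (3) for any large $\kappa$ and any $\nu$ near $\mu$. Put $\delta=\delta(\nu,\mu)$ and $\eta=\kappa^{-1}+\delta$.

**Step 1: Normal Form.** A mild solution of $z'=\mathcal Az+q$ satisfies $z(t)-z_0=\mathcal A\int_0^tz+\int_0^tq$. By (H4), it follows that $(\mathcal Oz)'=\mathcal O\mathcal Az+\mathcal Oq$.

Treat $o=\mathcal Oz$ and $a=h_\theta(o)$ as additional unknowns. Let

$$
s=(o,\zeta,\theta)\in\mathbb S=\mathbb R^m\times C^r(Y;\mathbb R^d)\times\mathbb R^n,\qquad x=(z,s).
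$$

The dynamics and the cost become

$$
\begin{gathered}
x'=\mathcal Ax+F(x)+\kappa\Gamma_\nu(s)a,\qquad a'=f(x)+\kappa K_\nu(s)a,\\
\mathcal J=\int_0^T\big[L_\nu(x)+\kappa\,a^\top Q_\nu(s)a\big]\,dt.
\end{gathered}\tag{11}
$$

Here $\Lambda_\nu,K_\nu,f$ are given by (5) with $\nu$ in place of $\mu$, and

$$
F=(\mathcal N,\ \mathcal O\mathcal Az+\mathcal O\mathcal N,\ \mathcal V,\ 0),\quad \Gamma_\nu=(\Lambda_\nu,\mathcal O\Lambda_\nu,0,0),\quad L_\nu=\nu[\ell],\quad Q_\nu=\lambda\,\nu[gg^\top].
$$

System (11) conserves $o-\mathcal Oz$ and $a-h_\theta(o)$. It is therefore equivalent to (3) for the data $x_0=(z_0,\mathcal Oz_0,0,\theta)$ and $a_0=h_\theta(\mathcal Oz_0)$.

We drop the subscript when $\nu=\mu$. From now on we use only the form (11) and two properties that follow from Appendix A:

- **(P1)** All coefficients are tame, uniformly in $\nu$. The map $F$ takes values in $E_-$, and $\Gamma_\nu$ takes values in the linear maps $\mathbb R^p\to E_+$.
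- **(P2)** For $Z\in\{\Gamma,K,L,Q\}$, the difference $Z_\nu-Z$ and each of its derivatives are $O(\delta)$ on bounded sets.

Call an arbitrary datum $(x_0,a_0)$ *stable* if two conditions hold. First, the solution of

$$
\partial_\tau\hat x=\Gamma(\hat s)\hat a,\qquad\partial_\tau\hat a=K(\hat s)\hat a
$$

from this datum is global, and $\hat x\to x_*=(z_*,s_*)$. Second, the equation

$$
\bar x'=\mathcal A\bar x+F(\bar x)-\Gamma(\bar s)K(\bar s)^{-1}f(\bar x),\qquad\bar x(0)=x_*,
$$

has a solution on $[0,T]$ with $K(\bar s(t))$ Hurwitz throughout. For the swarm data, stability is exactly negative feedback.

Steps 2–5 prove that, uniformly on compact sets of stable data,

$$
\mathcal J=\int_0^TL(\bar x)\,dt+\int_0^\infty\hat a^\top Q(\hat s)\hat a\,d\tau+O(\eta). \tag{12}
$$

**Step 2: Layer Decay and Openness.** A quadratic Lyapunov function for $K(s_*)$ also works for $K(s)$ on a ball $\|s-s_*\|\le\rho_0$. While $\hat s$ is in this ball, $\hat a$ decays exponentially and $\|\partial_\tau\hat x\|_{E_+}\le C|\hat a|$.

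Suppose a layer solution has $\|\hat s-s_*\|<\rho_0/2$ and $|\hat a|\le\varepsilon$ at some time, with $\varepsilon$ small. Then it stays in the ball, and $\hat x$ moves by at most $C\varepsilon$ afterwards. By continuous dependence on bounded time intervals, this applies to all data near a stable datum. It also shows that $x_*$ is continuous in the datum. Continuous dependence for the reduced equation now shows that stability is an open condition.

Put $\Pi=\hat x-x_*$, and let $\hat U$ be the propagator of $K(\hat s(\tau))$. On a compact set of stable data, a finite cover gives uniform constants with

$$
\|\hat U(\tau,\sigma)\|\le Ce^{-2c(\tau-\sigma)},\qquad|\hat a(\tau)|+\|\Pi(\tau)\|_{E_+}\le Ce^{-2c\tau}. \tag{13}
$$

The matrices $\bar K(t)=K(\bar s(t))$ lie in a compact set of Hurwitz matrices. Since $\mathcal A$ vanishes on $\mathbb S$, the function $\bar s$ is uniformly bounded in $C^1$. The same is then true of

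$$
\bar R(t)=\Gamma(\bar s(t))\bar K(t)^{-1}:\mathbb R^p\to E_+ .
$$

**Step 3: The Fast Variable.** Evaluate all layer functions at $\tau=\kappa t$, and define

$$
e=(e_z,e_s)=x-\bar x-\Pi,\qquad v=a-\hat a,\qquad\omega(t)=e^{-c\kappa t}.
$$

Both $e$ and $v$ vanish at $t=0$. Work on an interval $[0,T']$ where the solution exists and $\|e\|\le\rho\le1$. No constant below depends on $T'$, $\kappa$ or $\nu$.

We have $s-\hat s=\bar s(t)-\bar s(0)+e_s$ and $s-\bar s=\Pi_s+e_s$. Hence, for $Z\in\{\Gamma,K,Q\}$,

$$
\|Z_\nu(s)-Z(\hat s)\|\le C(\delta+t+\|e_s\|),\qquad\|Z_\nu(s)-Z(\bar s)\|\le C(\delta+\omega+\|e_s\|). \tag{14}
$$

Let $P(t)>0$ solve $P\bar K+\bar K^\top P=-2I$. The matrices $P$, $P^{-1}$ and $P'$ are uniformly bounded. Fix $\tau_0$ large and $\rho$ small. For small $\delta$, (14) gives

$$
PK_\nu(s)+K_\nu(s)^\top P\le-I\qquad\text{for }t\ge\tau_0/\kappa.
$$

For these times, solutions of $w'=\kappa K_\nu(s)w$ satisfy $(w^\top Pw)'\le(C-\kappa)|w|^2$. On $[0,\tau_0/\kappa]$ they grow by at most a factor $e^{C\tau_0}$. After decreasing $c$, the propagator of this equation is therefore bounded by $Ce^{-c\kappa(t-\sigma)}$ for large $\kappa$.

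Set

$$
d_Z=\kappa\big(Z_\nu(s)-Z(\hat s)\big)\hat a,\qquad \beta(t)=\eta+\int_0^t\big(\kappa\omega\|e_s\|+\|e\|\big)\,d\sigma .
$$

By (13) and (14),

$$
\int_0^t\omega^{-1}\|d_Z\|\,d\sigma\le C\int_0^t\kappa\omega\,(\delta+\sigma+\|e_s\|)\,d\sigma\le C\beta(t). \tag{15}
$$

Since $v'=\kappa K_\nu(s)v+f(x)+d_K$, variation of constants yields

$$
|v(t)|\le C\big(\kappa^{-1}+\omega(t)\beta(t)\big)\le C\beta(t). \tag{16}
$$

**Step 4: Decoupling and State Convergence.** Let $\tilde e=e-\bar Rv$. The functions $\Pi$ and $\bar Rv$ are $C^1$ with values in $E_+$. Subtracting the equations gives $\tilde e'=\mathcal A\tilde e+q_1+q_2$ in the mild sense, with $\tilde e(0)=0$ and

$$
\begin{aligned}
q_1&=\mathcal A\Pi+(\mathcal A\bar R-\bar R')v+F(x)-F(\bar x)-\bar R\big(f(x)-f(\bar x)\big),\\
q_2&=d_\Gamma-\bar Rd_K+\kappa\big(\Gamma_\nu(s)-\bar RK_\nu(s)\big)v .
\end{aligned}
$$

By (13) and (16), $\|q_1\|_{E_-}\le C(\omega+\beta+\|e\|)$. Because $\Gamma(\bar s)=\bar R\bar K$, (14) and (16) bound the last term of $q_2$ by

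$$
C(\delta+\omega+\|e_s\|)(1+\kappa\omega\beta)\le C(\delta+\omega+\|e_s\|)+C\kappa\omega\beta .
$$

The function $\beta$ is nondecreasing and $\int_0^\infty\kappa\omega=1/c$. Together with (15), this gives $\int_0^t\|q_2\|_E\le C\beta(t)$.

Now apply Duhamel's formula. The semigroup is the identity on $\mathbb S$, so that component has no singular kernel. We obtain

$$
\|e_s(t)\|\le C\beta(t),\qquad\|e(t)\|\le C\beta(t)+C\int_0^t(t-\sigma)^{-\gamma}\big(\omega+\|e\|\big)\,d\sigma. \tag{17}
$$

Put $I(t)=\int_0^t\|e\|$. The first inequality gives $\beta\le\eta+I+C\int_0^t\kappa\omega\beta$. Grönwall's inequality then gives $\beta\le C(\eta+I)$. The second inequality becomes

$$
\|e(t)\|\le C\eta+C\int_0^t(t-\sigma)^{-\gamma}\omega\,d\sigma+C\int_0^t(t-\sigma)^{-\gamma}\|e\|\,d\sigma. \tag{18}
$$

Splitting the first integral at $t-\sigma=1/\kappa$ bounds it by $C\kappa^{\gamma-1}$. Hence $\sup\|e\|\le C(\delta+\kappa^{\gamma-1})$, which is less than $\rho/2$ for small $\eta$. Also $a$ is bounded, by (16). A continuity argument extends the solution and all these estimates to $[0,T]$.

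Finally, integrate (18) in time. Since $\int_0^T\omega\le C/\kappa$, we get

$$
I(t)\le C\eta+C\int_0^t(t-\sigma)^{-\gamma}I\,d\sigma .
$$

Therefore

$$
I(T)+\beta(T)\le C\eta,\qquad|v|\le C(\kappa^{-1}+\eta\omega),\qquad|a|\le C(\kappa^{-1}+\omega). \tag{19}
$$

**Step 5: Cost Convergence.** By (19),

$$
\int_0^T|L_\nu(x)-L(\bar x)|\,dt\le C\int_0^T(\delta+\omega+\|e\|)\,dt\le C\eta .
$$

For the quadratic term,

$$
\kappa\,\big|a^\top Q_\nu(s)a-\hat a^\top Q(\hat s)\hat a\big|\le|\hat a|\,|d_Q|+C\kappa(\kappa^{-1}+\eta\omega)(\kappa^{-1}+\omega).
$$

Its time integral is $O(\eta)$, by (15) and (19). The part of the layer integral beyond $\tau=\kappa T$ is exponentially small. This proves (12), which for the swarm is the case $k=0$ of the theorem.

Since $u_i=g\cdot a$, (19) gives the first estimate in (9). For the second, note that $\mathcal B_M=\kappa\Lambda_\nu a$. Apply (12) with $L_\nu=0$ and $Q_\nu=\Lambda_\nu^*\Lambda_\nu$, where the adjoint is taken in $H$.

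**Step 6: Gradient Consistency.** The parameter enters (11) only through the initial datum, which is smooth in $\theta$. The derivative $(x_1,a_1)=\partial_{\theta_l}(x,a)$ solves

$$
\begin{aligned}
x_1'&=\mathcal Ax_1+DF(x)x_1+\kappa\big[(D\Gamma_\nu(s)s_1)a+\Gamma_\nu(s)a_1\big],\\
a_1'&=Df(x)x_1+\kappa\big[(DK_\nu(s)s_1)a+K_\nu(s)a_1\big].
\end{aligned}
$$

The integrand of $\partial_{\theta_l}\mathcal J$ is $DL_\nu(x)x_1$ plus $\kappa$ times a quadratic form in $(a,a_1)$, whose coefficients depend only on $(s,s_1)$. So the enlarged system, with cost $\partial_{\theta_l}\mathcal J$, has the form (11) and satisfies (P1) and (P2).

We check that its datum is stable. In the layer, (13) gives

$$
|\hat a_1(\tau)|\le Ce^{-2c\tau}\Big(1+\int_0^\tau\|\hat s_1\|\Big),\qquad\|\partial_\tau\hat x_1\|\le C(1+\tau)e^{-2c\tau}\Big(1+\sup_{[0,\tau]}\|\hat x_1\|\Big).
$$

By Grönwall's inequality $\hat x_1$ is bounded, and hence it converges. The enlarged fast matrix is

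$$
\begin{pmatrix}K(s)&0\\ DK(s)s_1&K(s)\end{pmatrix},
$$

which is Hurwitz whenever $K(s)$ is. The enlarged reduced system consists of the equation for $\bar x$ and a linear equation for $\bar x_1$ with bounded coefficients. It therefore has a solution on $[0,T]$.

Thus (12) applies to the enlarged system. It gives $\partial_{\theta_l}\mathcal J=G_l(\theta)+O(\eta)$ locally uniformly, with $G_l$ independent of $\kappa$ and $\nu$. Taking $\nu=\mu$ and $\kappa\to\infty$ shows that $\mathcal J_\infty^{\rm un}$ is $C^1$ and that $G_l=\partial_{\theta_l}\mathcal J_\infty^{\rm un}$. Repeating this step proves the theorem for every $k$. ∎

### B.3. One Sensor per Agent

In this setting the linearized feedback is a compact operator with no spectral gap, so the exponential bounds (13) are unavailable. We use energy estimates instead.

**Theorem B.3 (Consistency for Decentralized Sensing).** *Let $\kappa=M$, $\mathcal V=0$, $z_0\in H$, and let $\mu_M\to\mu$ weakly. Assume:*

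**(H5) Energy Structure:** *$V\subset H\subset V^*$ is a Gelfand triple of separable Hilbert spaces with compact embedding. The operator $\mathcal A:V\to V^*$ is bounded, and $\langle\mathcal Az,z\rangle\le-\alpha\|z\|_V^2+C\|z\|^2$ with $\alpha>0$. The nonlinearity is $\mathcal N(z)=B(z,z)$, where $B$ is bilinear and*

$$
\langle B(z,z),z\rangle=0,\qquad\|B(z,w)\|_{V^*}^2\le C\|z\|\,\|z\|_V\|w\|\,\|w\|_V .
$$

*The running cost is $\ell=\|z-z_{\rm ref}\|^2$, with $z_{\rm ref}\in V$.*

**(H6) Local Monotone Feedback:** *The kernel $b:Y\to H$ is continuous, and its values on $\operatorname{supp}\mu$ span a dense subspace of $H$. For $\theta$ in an open set,*

$$
\mathcal G_\theta(z,y)=-\chi_\theta\big(\langle z-z_{\rm ref},b(y)\rangle,\,y\big),\qquad\chi_\theta(0,y)=0,\qquad\partial_o\chi_\theta(o,y)>0 .
$$

*The function $\chi$ and its derivatives of all orders in $(\theta,o)$ are jointly continuous.*

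*Then $\nabla_\theta^k\mathcal J_M\to\lambda\nabla_\theta^k\mathcal E$ locally uniformly, for every $k\ge0$.*

Hypothesis (H5) covers linear parabolic equations, 1D KS with $V=H^2$, and 2D Navier–Stokes with $V=H^1$. Gaussian kernels satisfy the density condition whenever $\mu$ has a density. Indeed, a Gaussian convolution is analytic, and it vanishes identically only if the convolved function does.

*Proof.* Restrict $\theta$ to a closed ball in the open set, and put $e=z-z_{\rm ref}$. Then

$$
e'=\mathcal F(e)-M\Phi_M(e),\qquad\Phi_M(e)=\int b(y)\,\chi_\theta(\langle e,b(y)\rangle,y)\,\mu_M(dy),
$$

where $\mathcal F(e)=\mathcal Az+\mathcal N(z)$. Write $f_0=\mathcal F(0)\in V^*$, and let $\Phi$ be $\Phi_M$ with $\mu$ in place of $\mu_M$. Define

$$
|w|_M^2=\int\langle w,b\rangle^2d\mu_M,\qquad[w]^2=\sup_{t\le T}\|w\|^2+\int_0^T\big(\|w\|_V^2+M|w|_M^2\big)\,dt .
$$

**Step 1: Uniform Bounds.** Testing with $e$ and using Young's inequality gives

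$$
\tfrac12\big(\|e\|^2\big)'+\tfrac\alpha2\|e\|_V^2+cM|e|_M^2\le C\|e\|^2+\langle f_0,e\rangle, \tag{20}
$$

at first with $c=0$, since $o\chi_\theta(o,y)\ge0$. This bounds $\|e\|$, and hence every sensor reading, independently of $M$. On the resulting compact range, $\partial_o\chi\ge c>0$. So (20) holds with this $c$, and $[e]\le C$. By (H5), $\mathcal F(e)$ is bounded in $L^2(0,T;V^*)$. Hypothesis (H5) also gives

$$
\langle D\mathcal F(e)w,w\rangle\le-\tfrac\alpha2\|w\|_V^2+C(1+\|e\|_V^2)\|w\|^2. \tag{21}
$$

For fixed $M$, these estimates and the Galerkin method give a unique solution in $L^2(0,T;V)\cap H^1(0,T;V^*)$, and unique solvability of the linearized equation. The implicit function theorem in that space shows that $e$ is smooth in $\theta$.

**Step 2: Uniform Bounds on Derivatives.** We prove $[\partial_\theta^Je]\le C_J$ by induction on the order of the multi-index $J$. For $J\ne0$, the function $w=\partial_\theta^Je$ has $w(0)=0$ and

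$$
w'=D\mathcal F(e)w+q-M\int b\,\big(\partial_o\chi\,\langle w,b\rangle+\varrho\big)\,d\mu_M .
$$

Here $q$ is a sum of terms $B(w_1,w_2)$ in derivatives of lower order. It is therefore bounded in $L^2(0,T;V^*)$.

By the chain rule, $\varrho$ is the sum of $(\partial_\theta^J\chi)(\langle e,b\rangle,y)$ and bounded multiples of nonempty products of readings $\langle\partial_\theta^{J'}e,b\rangle$ with $0<|J'|<|J|$. These readings are bounded, and $\partial_\theta^J\chi$ vanishes at $o=0$. Hence

$$
|\varrho|\le C\sum_{|J'|<|J|}|\langle\partial_\theta^{J'}e,b\rangle|,\qquad M\int_0^T\!\!\int\varrho^2\,d\mu_M\,dt\le C .
$$

Test the equation with $w$. The feedback terms contribute at most

$$
-\tfrac c2M|w|_M^2+CM\int\varrho^2d\mu_M .
$$

By (21) and Grönwall's inequality, $[w]\le C_J$.

The same chain rule bounds the $J$-th derivative of an agent's intensity by $C\sum_{|J'|\le|J|}|\langle\partial_\theta^{J'}e,b\rangle|$. Consequently, every derivative of $\mathcal J_M$ is bounded independently of $M$.

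**Step 3: Vanishing Tracking Error.** From now on, fix $\theta$. For each $\varepsilon>0$ there is $C_\varepsilon$ such that

$$
\|w\|^2\le\varepsilon\|w\|_V^2+C_\varepsilon|w|_M^2\qquad\text{for all }w\in V,\ M\ge C_\varepsilon .
$$

Otherwise there would be $M_n\to\infty$ and unit vectors $w_n\in H$, bounded in $V$, with $|w_n|_{M_n}\to0$. A subsequence would converge in $H$ to a unit vector $w$ with $\int\langle w,b\rangle^2d\mu=0$. This contradicts (H6).

Since $[e]\le C$, it follows that $\int_0^T\|e\|^2dt\to0$. Approximating $f_0$ in $V^*$ by elements of $H$ also gives $\int_0^T|\langle f_0,e\rangle|\,dt\to0$.

**Step 4: Decay of the Layer.** The function $\hat e=\hat z-z_{\rm ref}$ solves $\partial_\tau\hat e=-\Phi(\hat e)$. Testing with $\hat e$ shows that it is bounded and that $\int_0^\infty\!\int\langle\hat e,b\rangle^2d\mu\,d\tau<\infty$. In particular $\mathcal E<\infty$.

The operator

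$$
\mathcal K=\int\partial_o\chi_\theta(0,y)\,b(y)\otimes b(y)\,\mu(dy)
$$

is self-adjoint, nonnegative and injective. So $e^{-\tau\mathcal K}$ is a contraction semigroup that tends strongly to zero. Taylor's formula gives

$$
\|\Phi(\hat e)-\mathcal K\hat e\|\le C\int\langle\hat e,b\rangle^2d\mu,
$$

and the right side is integrable in $\tau$. Duhamel's formula and dominated convergence yield $\hat e(\tau)\to0$ in $H$.

**Step 5: Convergence in the Layer.** Fix $\tau_0$ and $\varepsilon\in(0,1)$. Choose $\phi\in C^1([0,\tau_0];V)$ within $\varepsilon$ of $\hat e$ in $C^1([0,\tau_0];H)$, and put $w(\tau)=e(\tau/M)-\phi(\tau)$. The maps $\Phi_M$ are uniformly Lipschitz on bounded sets, so

$$
\tfrac12\partial_\tau\|w\|^2\le M^{-1}\langle\mathcal F(e),w\rangle+C\big(\|w\|^2+\varepsilon^2\big)+\|(\Phi_M-\Phi)(\hat e)\|^2 .
$$

By Step 1, $\langle\mathcal F(e),e\rangle\le C$. Hence $\langle\mathcal F(e),w\rangle\le C+C_\varepsilon\|\mathcal F(e)\|_{V^*}$, and the first term integrates to at most $C_\varepsilon M^{-1/2}$. The last term tends to zero uniformly on $[0,\tau_0]$, by Appendix A.2.

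Apply Grönwall's inequality, let $M\to\infty$, and then let $\varepsilon\to0$. This shows that $e(\tau/M)\to\hat e(\tau)$ in $H$, uniformly on $[0,\tau_0]$. Therefore

$$
\int_0^{\tau_0/M}\sum_iu_i^2\,dt\ \longrightarrow\ \int_0^{\tau_0}\!\!\int\mathcal G_\theta(\hat z,y)^2\,\mu(dy)\,d\tau .
$$

**Step 6: Gradient Consistency.** Integrate (20) over $[\tau_0/M,T]$ and use $\sum_iu_i^2\le CM|e|_M^2$. Steps 3 and 5 give

$$
\limsup_{M\to\infty}\int_{\tau_0/M}^T\sum_iu_i^2\,dt\le C\|\hat e(\tau_0)\|^2,
$$

with $C$ independent of $\tau_0$. By Step 4, the right side vanishes as $\tau_0\to\infty$. Hence $\mathcal J_M(\theta)\to\lambda\mathcal E(\theta)$ for every $\theta$. The bounds of Step 2 and the Arzelà–Ascoli theorem upgrade this to locally uniform convergence of all derivatives. ∎
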